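\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tikz}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator*{\argmax}{argmax}

\title{Hierarchical Information-Sharing Subgames:\\ A Policy-Tree Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{peralez} proved that, in a decentralized partially observable Markov
decision process with hierarchical information sharing, a single-stage subgame
can be solved by backward induction in a perfect-information extensive-form
game. Their proof passes through a further family of games, whose moves are
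whole decision rules. This paper gives a direct proof in two paragraphs. Under
the hierarchy, a joint decision rule is a policy tree of the extensive-form
game, with the same payoff, so the two games are one optimization problem.
Bellman's equations and the optimality of greedy rules then follow from
maximizing one sum term by term. The proof covers any number of players and any
payoff function. It also yields the converse, that every optimal joint decision
rule is greedy.
\end{abstract}

A decentralized partially observable Markov decision process (Dec-POMDP) models
a team whose members share a reward but act on different information. Planning
in this model is NEXP-hard over a finite horizon \citep{bernstein}. A standard
exact approach hands the problem to a central planner, who selects one decision
rule per player at every stage \citep{nayyar,dibangoye}. Each selection is a
team decision problem, and such problems are NP-hard already for two players
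\citep{tsitsiklis}.

The selection becomes easier when information is nested. A player who knows all
that a teammate knows can work out the teammate's action, a fact used in team
theory at least since \citet{ho}. For two players, \citet{xie} and \citet{dave}
used nestedness to replace a search over decision rules with a search over
actions. For $n$ players under hierarchical information sharing (HIS),
\citet[Theorem~2.2]{peralez} showed that the planner's problem at one stage is
solved by a perfect-information game in which the players move in turn. That is
their main theorem, and their algorithm rests on it. \citet[Section~6]{liu}
also obtain a tractable one-stage problem under a nestedness condition.

The contribution of this paper is a simpler proof of that theorem, at full
strength. Earlier proofs treat the simultaneous and the sequential problem as
different, and then argue that their optima agree. We observe that, once
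strategies are written as policy trees, the two problems have the same feasible
points and the same objective. Nothing is left to compare, and the rest of the
theorem is read off the formula for the payoff of a policy tree. No outside
result is used.

\section{Background}

This section defines the single-stage subgame and reviews how it has been
analyzed so far.

\paragraph{Notations.}
Superscripts index players, and $\kappa^{1:i}$ stands for
$(\kappa^1,\ldots,\kappa^i)$, which is empty if $i=0$. For maps $a^j$ we write
$a^{1:i}(o^{1:i})\doteq(a^1(o^1),\ldots,a^i(o^i))$. The superscript $1{:}n$ is
usually omitted. All state, action and observation sets are finite and
nonempty.

\subsection{Multi-Player Formulation}

An $n$-player Dec-POMDP has hidden states $x\in X$, and player $i$ has actions
$u^i\in U^i$ and observations $z^i\in Z^i$. Let
$U\doteq U^1\times\cdots\times U^n$. At stage $\tau$, player $i$ knows its
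history $o^i\doteq(u^i_0,z^i_1,\ldots,u^i_{\tau-1},z^i_\tau)$. HIS means that,
for $i\geq2$, each observation $z^i_t$ reveals the pair
$(u^{i-1}_{t-1},z^{i-1}_t)$. Collecting these pairs over $t\leq\tau$ recovers
$o^{i-1}$ from $o^i$. Thus, among joint histories of positive probability,
\begin{equation}\label{eq:H}
o^i \text{ determines } o^{1:i},\qquad i=1,\ldots,n. \tag{H}
\end{equation}
We need no other property of the process.

\subsection{Single-Player Reformulation}

At a given stage, the central planner holds an \emph{occupancy state} $s$, which
is a distribution over pairs $(x,o)$ of a hidden state and a joint history. All
probabilities $\Pr\{\cdot\}$ below are taken under $s$. A \emph{prefix} is a
tuple $o^{1:i}$ of positive probability, and $O^i$ is the set of histories $o^i$
of positive probability. A \emph{joint decision rule} is a tuple
$a=(a^1,\ldots,a^n)$ of maps $a^i\colon O^i\to U^i$. Actions at other histories
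affect no payoff and may be set arbitrarily.

Given a real function $\beta(x,o,u)$, the \emph{single-stage subgame}
$G^\beta_s$ asks for a joint decision rule that maximizes
\[
Q_\beta(s,a)\doteq\sum_{x,o}s(x,o)\,\beta(x,o,a(o)).
\]
In planning, $\beta$ is the immediate reward plus the discounted value of a
fixed continuation policy. Here it is arbitrary. Since the stage is fixed, we
drop its index.

\subsection{Detours in Existing Proofs}\label{sec:existing}

\citet{peralez} introduce $n$ intermediate games in which a move is a whole
decision rule, with values $\max_{a^{i+1},\ldots,a^n}Q_\beta(s,a)$, and derive
a recursion for these values. An induction from player $n$ to player $1$ then
carries two claims: the best rule can be chosen history by history, and the
intermediate value is an expectation over nodes of the extensive-form game.
Each step invokes HIS and exchanges an expectation with a maximum over rules.

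\citet[Lemmas~9--11]{dave} treat the final stage of a two-player problem by
relaxation. They let the better-informed player see the other's current action,
and show by substitution that this gains nothing. For each player they then
prove a bound on the objective and verify that the greedy rule attains it. They
remark that their results extend to $n$ players. The proof of \citet{liu},
which we describe from memory, makes the same relaxation for $n$ players,
encodes the relaxed problem as a POMDP of horizon $n$, and appeals to dynamic
programming for POMDPs. These routes prompt a question.

\begin{center}
\fbox{\parbox{.88\linewidth}{\emph{Can the subgame be identified with the
extensive-form game outright, before anything is optimized?}}}
\end{center}

\section{Hierarchical Information Sharing}

This section defines the extensive-form game and its solutions, then proves the
theorem.

\subsection{From Extensive-Form Games to Policy Trees}

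In the game of \citet{peralez}, chance discloses the histories one at a time,
and player $i$ moves just after $o^i$ is disclosed.

\begin{definition}\label{def:game}
The game $\bar G^\beta_s$ has a node
$\varsigma^i\doteq\langle s,o^{1:i},u^{1:i-1}\rangle$ for every player $i$,
prefix $o^{1:i}$ and tuple of actions $u^{1:i-1}$. For $i<n$, an action
$u^i\in U^i$ at $\varsigma^i$ has one \emph{successor}
$\varsigma^{i+1}=\langle s,o^{1:i+1},u^{1:i}\rangle$ for each prefix
$o^{1:i+1}$ extending $o^{1:i}$. For $i=n$, the action ends the game. The
transition probabilities and the final common reward are
\[
T(\varsigma^{i+1}\mid\varsigma^i,u^i)\doteq\Pr\{o^{i+1}\mid o^{1:i}\}>0,
\qquad
R(\varsigma^n,u^n)\doteq\sum_x\Pr\{x\mid o\}\,\beta(x,o,u).
\]
The opening chance move is represented by a root $\varsigma^0$ with a single
dummy action $u^0$, which leads to $\langle s,o^1\rangle$ with probability
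$\Pr\{o^1\}$.
\end{definition}

A strategy selects an action at every node.\footnote{Randomization changes
nothing in either game. By drawing all its actions in advance, a randomized
strategy or rule becomes a lottery over deterministic ones. It is optimal
exactly when every outcome of the lottery is.} From a given starting node, only
its choices at the nodes it can reach matter. These choices form a policy tree.

\begin{definition}\label{def:tree}
A \emph{policy tree} $\pi$ at $\varsigma^i$ consists of a first action $u^i$
and, if $i<n$, a policy tree $\pi_{\varsigma^{i+1}}$ at each successor of
$(\varsigma^i,u^i)$, called a \emph{subtree}. Its expected payoff is
$J(\pi)\doteq R(\varsigma^n,u^n)$ if $i=n$, and otherwise
\begin{equation}\label{eq:J}
J(\pi)\doteq\sum_{\varsigma^{i+1}}
T(\varsigma^{i+1}\mid\varsigma^i,u^i)\,J(\pi_{\varsigma^{i+1}}).
\end{equation}
The tree is \emph{optimal} if it maximizes $J$ among policy trees at
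$\varsigma^i$. The \emph{optimal action-value} $\beta^{i,*}(\varsigma^i,u^i)$ is
the largest payoff of a policy tree at $\varsigma^i$ with first action $u^i$.
\end{definition}

A node records the whole path leading to it, so the subtrees at different
successors share no node, and every policy tree extends to a strategy. An
\emph{optimal solution} of $\bar G^\beta_s$ is an optimal policy tree at the
root, or any strategy extending one. In particular, a strategy that is optimal
from every node is an optimal solution.

\subsection{Optimally Solving Both Games at Once}

Figure~\ref{fig:tree} shows the idea: one labeled tree describes both a policy
tree and a joint decision rule.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[box/.style={draw,rounded corners,align=center,font=\small}]
\node[box] (r) at (0.75,0) {$\varsigma^0$};
\node[box] (p) at (-2,-1.2) {$\langle s,h\rangle$\\ $a^1(h)=\mathsf L$};
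\node[box] (q) at (3.5,-1.2) {$\langle s,h'\rangle$\\ $a^1(h')=\mathsf R$};
\node[box] (p1) at (-3.8,-2.9)
  {$\langle s,(h,k),\mathsf L\rangle$\\ $a^2(k)=\mathsf R$};
\node[box] (p2) at (-0.2,-2.9)
  {$\langle s,(h,k'),\mathsf L\rangle$\\ $a^2(k')=\mathsf L$};
\node[box] (q1) at (3.5,-2.9)
  {$\langle s,(h',k''),\mathsf R\rangle$\\ $a^2(k'')=\mathsf L$};
\draw (r)--(p) (r)--(q) (p)--(p1) (p)--(p2) (q)--(q1);
\end{tikzpicture}
\caption{A two-player example with $O^1=\{h,h'\}$ and $O^2=\{k,k',k''\}$. Each
box holds a node of a policy tree and the action taken there. There is one
action per private history, so the actions spell out a joint decision rule.}
\label{fig:tree}
\end{figure}

\begin{theorem}\label{thm:main}
Let $s$ satisfy \eqref{eq:H}, and let $\beta$ be any real function.
\begin{enumerate}
\item[(i)] Joint decision rules correspond one-to-one to policy trees at the
root of $\bar G^\beta_s$. The tree of rule $a$ takes action $a^i(o^i)$ at node
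\begin{equation}\label{eq:node}
\varsigma^i_a(o^i)\doteq\langle s,o^{1:i},a^{1:i-1}(o^{1:i-1})\rangle,
\end{equation}
and its payoff is $Q_\beta(s,a)$. Hence every optimal solution of
$\bar G^\beta_s$ is optimal for $G^\beta_s$, and conversely.
\item[(ii)] The optimal action-values are the unique solution of
$\beta^{n,*}=R$ and, for all $i<n$, $\varsigma^i$ and $u^i$,
\begin{equation}\label{eq:bellman}
\beta^{i,*}(\varsigma^i,u^i)=\sum_{\varsigma^{i+1}}
T(\varsigma^{i+1}\mid\varsigma^i,u^i)\,
\max_{u^{i+1}}\beta^{i+1,*}(\varsigma^{i+1},u^{i+1}).
\end{equation}
\item[(iii)] A joint decision rule $a$ is optimal for $G^\beta_s$ if and only if
it is greedy, meaning that
\begin{equation}\label{eq:greedy}
a^i(o^i)\in\argmax_{u^i}\ \beta^{i,*}(\varsigma^i_a(o^i),u^i)
\qquad\text{for all players $i$ and all $o^i\in O^i$.}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Whichever action is taken at a node, it has exactly one successor for each
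extension of the node's prefix. So a policy tree grown from the root has
exactly one node for each prefix $o^{1:i}$, and it may take any action of $U^i$
there. Policy trees at the root are therefore the assignments of an action to
each prefix. By \eqref{eq:H}, the map $o^{1:i}\mapsto o^i$ is a bijection from
the prefixes of length $i$ onto $O^i$. These assignments are thus the joint
decision rules, and the tree of rule $a$ has the nodes \eqref{eq:node}. Along
its branch for the joint history $o$, the transition probabilities multiply to
$\Pr\{o\}$. Its payoff is therefore
\[
\sum_o\Pr\{o\}\sum_x\Pr\{x\mid o\}\,\beta(x,o,a(o))=Q_\beta(s,a),
\]
which proves (i).

Now fix any node $\varsigma^i$ with $i<n$ and any first action $u^i$. In
\eqref{eq:J} the subtrees are chosen independently, and each occurs in one term,
with positive weight. The sum is therefore largest exactly when every subtree
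is optimal, that is, has payoff
$\max_{u^{i+1}}\beta^{i+1,*}(\varsigma^{i+1},u^{i+1})$. This gives
\eqref{eq:bellman}. As $\beta^{n,*}=R$ by definition and \eqref{eq:bellman}
determines each level from the next, (ii) follows. The same observation shows
that a policy tree at $\varsigma^i$ is optimal exactly when its first action
maximizes $\beta^{i,*}(\varsigma^i,\cdot)$ and its subtrees are optimal; for
$i=n$ this holds with no subtrees. Applying it to the subtrees in turn, a policy
tree is optimal exactly when it takes a maximizing action at each of its nodes.
By (i), this is (iii).
\end{proof}

Theorem~\ref{thm:main} contains the three assertions of
\citet[Theorem~2.2]{peralez}: optimal solutions pass from $\bar G^\beta_s$ to
$G^\beta_s$, Bellman's equations hold at every node, and greedy rules are
optimal. The bijection in (i) and the ``only if'' in (iii) are not part of their
statement. Hypothesis \eqref{eq:H} enters in a single sentence of the proof,
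and it cannot be weakened.

\begin{proposition}[Proof in Appendix~\ref{app:sharp}]\label{prop:sharp}
Suppose that every player has at least two actions, and let $s$ be a
distribution over pairs $(x,o)$ that violates \eqref{eq:H}. Then for some
$\beta$ the optimal payoff of $\bar G^\beta_s$ exceeds that of $G^\beta_s$.
\end{proposition}

\section{Computing an Optimal Rule Under HIS}

This section recovers the running time that motivates the theorem. The
procedure is that of \citet{peralez}. First compute
$\beta^{n,*},\ldots,\beta^{1,*}$ from \eqref{eq:bellman}. Then choose
$a^1,\ldots,a^n$ from \eqref{eq:greedy} in this order, which is possible because
$\varsigma^i_a(o^i)$ involves only $a^{1:i-1}$. By
Theorem~\ref{thm:main}(iii), the result is optimal however ties are broken, and
every optimal rule arises from some way of breaking them.

\begin{corollary}
Let $\Sigma$ be the set of nodes of $\bar G^\beta_s$. Under \eqref{eq:H}, an
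optimal joint decision rule can be found from the game tree, with $T$ and $R$
tabulated, in $\mathbf O(|\Sigma|\max_i|U^i|)$ arithmetic operations and
comparisons. The number of operations is also $\mathbf O(n\,|O^n|\,|U|)$.
\end{corollary}

\begin{proof}
The first pass takes one maximum over actions at each node. Every node other
than the root is the successor of a single node--action pair, so its maximum
enters a single sum. The second pass follows the stored maximizers from the
root. The work is thus linear in the number of node--action pairs. There are at
most $|\Sigma|\max_i|U^i|$ such pairs, of which
$|O^i|\prod_{j\leq i}|U^j|\leq|O^n|\,|U|$ belong to player $i$.
\end{proof}

Exhaustive search would instead range over $\prod_i|U^i|^{|O^i|}$ joint decision
rules.

\section{Discussion}

This paper proves the theorem of \citet{peralez} by showing that, under HIS, a
joint decision rule is a policy tree. Compared with the proofs in
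Section~\ref{sec:existing}, it needs no intermediate games over decision rules,
no relaxation to be undone, no pair of matching bounds, and no auxiliary POMDP.
What remains is the chain rule for probabilities and the termwise maximization
of a sum.

The theorem, the game $\bar G^\beta_s$ and the two-pass procedure are due to
\citet{peralez}, who also picture the game as an AND/OR tree. The tools are
classical. Policy trees are standard in POMDP planning \citep{kaelbling}, where
depth counts stages rather than players. Identifying strategies that differ
only at nodes they cannot reach goes back to \citet{kuhn}. In that language,
Theorem~\ref{thm:main}(i) says that $G^\beta_s$ is the reduced normal form of
$\bar G^\beta_s$, played by a single planner. The bijection is a form of the
action-reconstruction idea of \citet{ho}, and it parallels the correspondence
between variable assignments and solution trees in AND/OR search
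\citep{dechter}. The second paragraph of the proof is the principle of
optimality of \citet{bellman}, written out for a finite tree. Our contribution
is only the observation that, in these terms, the whole theorem follows from
the definitions. We have not revisited the other results of \citet{peralez}, on
history compression and on the error of point-based value iteration.

\appendix

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

\begin{proof}
Definitions~\ref{def:game} and~\ref{def:tree} do not rely on \eqref{eq:H}. Since
\eqref{eq:H} fails, there are two distinct prefixes $h$ and $h'$ of the same
length $i$ with the same last entry. Choose distinct actions $v,v'\in U^i$. Let
$\beta(x,o,u)=1$ if $(o^{1:i},u^i)$ equals $(h,v)$ or $(h',v')$, and let
$\beta(x,o,u)=0$ otherwise. In $\bar G^\beta_s$, a strategy that takes $v$ at
all nodes with prefix $h$ and $v'$ at all nodes with prefix $h'$ earns
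$\Pr\{h\}+\Pr\{h'\}$. In $G^\beta_s$, player $i$ must act alike at $h$ and $h'$,
so every joint decision rule earns at most $\max(\Pr\{h\},\Pr\{h'\})$. This is
strictly less, because both probabilities are positive.
\end{proof}

\end{document}
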